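# GeoLoRA without local errors: Short proofs of convergence and robustness for low-rank fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

GeoLoRA (Schotthöfer et al., 2024) trains low-rank adapters with adaptive rank. Its two main guarantees are a convergence theorem and an error bound that is insensitive to small singular values. Bounds of this type are usually proved by estimating the error of one step and propagating it in time. We show that for GeoLoRA both stages can be dropped. Held constant between steps, the iterates satisfy the integral equation of the projected gradient flow up to the truncations and one unfinished step. One Gronwall estimate then gives the bounds for both the full and the Riemannian flow, with explicit constants. Convergence follows from one use of the mean value theorem per iteration. The printed statements need four corrections or clarifications, and we show by examples that each is unavoidable.

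## 1 Introduction

Adapting a large pre-trained network becomes affordable when the correction to each weight matrix has low rank (Hu et al., 2021). The geometry of low-rank matrices complicates the analysis of such training. Tangent spaces turn quickly near matrices with small singular values, so the projected gradient has no uniform Lipschitz constant. A useful guarantee must be independent of these singular values.

Schotthöfer et al. (2024), henceforth *the source*, give two such guarantees for GeoLoRA. Their Theorem 2, which they call the main convergence result, concerns stationarity under Robbins–Monro learning rates. Their Theorem 3, which has the longer proof, bounds the distance to the full and to the Riemannian gradient flow.

In this paper, we prove both theorems from the definition of the algorithm. We sum the updates before estimating anything. The sum is exactly the integral of the projected gradient along a piecewise constant path, so no discretization error arises on any completed step.

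Our contributions are the following:

- We prove both error bounds without a local error estimate, a Taylor expansion, or a flow restarted at the iterates.
- We prove the convergence theorem directly, bypassing the descent theorem and the smoothness lemma on which the source builds it.
- We identify the readings under which the two statements hold, and we extend the error bound to mini-batch gradients.

## 2 Related Work

Dynamical low-rank approximation goes back to Koch & Lubich (2007), and error bounds independent of small singular values to Kieri et al. (2016). GeoLoRA uses explicit Euler substeps in the parallel integrator of Ceruti et al. (2023). The error bound for that integrator is deduced from the one for the basis-update and Galerkin (BUG) integrator (Ceruti et al., 2022).

The closest earlier analysis is that of the projected Euler method by Kieri & Vandereycken (2019). Nobile & Riffaud (2025) adapt it to BUG integrators, and Rodgers et al. (2020) treat rank-adaptive truncation of standard time steps. These works estimate a local error and then accumulate it, typically by the argument known as Lady Windermere's fan. The same two stages appear in the recent work of Hauck et al. (2026), Zhang & Hu (2026) and, for network training, Xu et al. (2026). Stochastic convergence of dynamical low-rank training was studied by Hnatiuk et al. (2025), whose argument the source follows.

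Our ingredients are known. The identity in Lemma 1 appears in Appendix D of the source, although it is not used there for the error bound. We prove it again. Inserting interpolated iterates into an integral equation and applying Gronwall's inequality is the ODE method of stochastic approximation (Kushner & Clark, 1978; Benaïm, 1999). Karcher (n.d.) gives a related treatment of Euler's method. Telescoping the expected loss is standard for stochastic gradient descent (Bottou et al., 2018). Our contribution is to combine these so that the low-rank local error analysis becomes unnecessary.

## 3 Low-rank guarantees: what can go wrong

Let $\mathcal L$ be the loss as a function of the adapter $W\in\mathbb R^{n\times n}$. Put $F=-\nabla\mathcal L$, and let $f(W,\xi)$ be the negative gradient on the mini-batch $\xi$. All norms and inner products are Frobenius. If $Z=USV^\top$, where $U,V$ have orthonormal columns and $S$ is invertible, then

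$$P(Z)G=G-(I-UU^\top)\,G\,(I-VV^\top)\tag{1}$$

is the orthogonal projection of $G$ onto the tangent space at $Z$ of the matrices of the same rank. The full and the Riemannian gradient flow are

$$\dot W=F(W),\qquad \dot W_{\rm RF}=P(W_{\rm RF})F(W_{\rm RF}),\quad W_{\rm RF}(0)=W_0.\tag{2}$$

Write $W_j$ for the GeoLoRA iterates, and abbreviate $P_j=P(W_j)$, $F_j=F(W_j)$ and $f_j=f(W_j,\xi_j)$. Lemma 1 below shows that

$$W_{j+1}=W_j+\lambda_jP_jf_j+\Delta_j,\tag{3}$$

where $\lambda_j$ is the learning rate and $\Delta_j$ is the change made by truncation.

The source asserts that $\liminf_j\mathbb E\|P_jf_j\|^2=0$. For a constant rate $\lambda$ and $t=k\lambda$, it also asserts that

$$\|W(t)-W_k\|\le c_1\varepsilon+c_2\lambda+c_3\vartheta/\lambda,\tag{4}$$

and likewise for $W_{\rm RF}$ with $c_4$ in place of $c_1$. Here $\varepsilon$ bounds the normal component $(I-P)F$, and $\vartheta$ is the truncation tolerance. The constants are said to depend only on the Lipschitz constant $L$ and the bound $B$ of the gradient.

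Four points need care. In the examples below, $W(0)=W_0$, the rate $\lambda$ is small, and $L,B$ do not depend on $\lambda$. Truncation selects the smallest admissible rank. The examples play no part in the proofs.

**1. Stationarity concerns the mean gradient.** Take $n=1$, $W_0=1$, and the batch loss $2+\sin(W+\xi)$ with $\xi$ uniform on $[0,2\pi]$. Then $F=0$. Almost surely the iterates are nonzero, and a relative truncation threshold below one discards nothing. Yet $\mathbb E\|P_jf_j\|^2=1/2$ for every $j$. The conclusion must therefore be about $P_jF_j$.

In this example $W_k-W(t)$ is a sum of $k$ independent, identically distributed, centered terms of variance $\lambda^2/2$. So with mini-batches, (4) also needs a term of order $\sqrt{t\lambda}$.

**2. The constants depend on time.** Take $n=2$, exact gradients, and
$$\mathcal L=2-\sin(\lambda W_{22}),\qquad W_0=\operatorname{diag}(1,\lambda^2),\qquad \vartheta=3\lambda^2.$$
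Since $\|F\|\le\lambda$, we may take $\varepsilon=2\lambda$. The first step truncates to $\operatorname{diag}(1,0)$, where $PF=0$, and the iterates stay there. The two flows coincide, and their $(2,2)$ entry tends to $\pi/(2\lambda)$. With constants independent of $t$, both error bounds would be $O(\lambda)$.

**3. The tolerance bounds a norm.** The source's proof uses $\|\Delta_j\|\le\vartheta$, whereas its algorithm prescribes $\|\Delta_j\|^2<\vartheta$. Under the second rule, take a constant loss, $W_0=\lambda I_n$ with $n>k$, and $\vartheta=2\lambda^2$. Each step removes one singular value, so the error is $\sqrt{t\lambda}$, while (4) gives $O(\lambda)$. We adopt the convention of the proof. For the squared rule, replace $\vartheta$ by $\sqrt\vartheta$ in our bounds.

**4. The size of the neighborhood matters.** The source's Theorem 3 asks for a small normal component near the exact trajectory. Its standing Assumption 1, which its proof uses, asks for this on the whole manifold.

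To see the difference, take $n=2$ and exact gradients. Put $x=W_{11}-1$, $y=W_{22}$, and
$$\mathcal L=3-(1+\sin y)\sin x,\qquad W_0=\operatorname{diag}(1,\lambda^2),\qquad\vartheta=2\lambda^2.$$
The flow solves $\dot x=(1+\sin y)\cos x$ and $\dot y=\sin x\cos y$. It stays invertible, so the normal component vanishes near it, and $y(1)$ has a positive limit as $\lambda\to0$. The iterates, however, have $y=0$ from the first step on. Under the local hypothesis alone, the constants must therefore depend on the neighborhood. We treat both hypotheses at once.

## 4 The proposed proof

We first recall one iteration of GeoLoRA. It starts from $W=USV^\top$, with $S$ invertible, and $G=f(W,\xi)$.

1. **Gradient step.** The batch gradients with respect to $S,U,V$ are $-U^\top GV$, $-GVS^\top$ and $-G^\top US$. After multiplying the last two by $S^{-\top}$ and $S^{-1}$, the method computes
$$S^{\rm new}=S+\lambda U^\top GV,\qquad K^{\rm new}=US+\lambda GV,\qquad L^{\rm new}=VS^\top+\lambda G^\top U.\tag{5}$$

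2. **Basis augmentation.** It extends $U,V$ to matrices $\widehat U=[U,\widetilde U]$ and $\widehat V=[V,\widetilde V]$ with orthonormal columns. Their ranges contain the columns of $K^{\rm new}$ and $L^{\rm new}$, respectively. The added blocks may be empty.

3. **Assembly.** It forms $\widehat W=\widehat U\widehat S\widehat V^\top$, where
$$\widehat S=\begin{bmatrix}S^{\rm new}&(L^{\rm new})^\top\widetilde V\\ \widetilde U^\top K^{\rm new}&0\end{bmatrix}.\tag{6}$$

4. **Truncation.** A truncated SVD of $\widehat S$ gives the next iterate $\widehat W+\Delta$, again in factored form with an invertible coefficient matrix.

### 4.1 Assumptions

The initial adapter $W_0$ is fixed. Our first assumption holds throughout.

**Assumption 1.** The field $F$ is $L$-Lipschitz. The batches $\xi_j$ are i.i.d., with $\mathbb E f(Z,\xi)=F(Z)$ and $\|f(Z,\xi)\|\le B$ for all $Z$. In particular, $\|F\|\le B$.

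The second is needed only for the error bound on an interval $[0,t]$. Let $\mathcal M$ be any set of matrices containing the iterates up to time $t$. For statements about $W_{\rm RF}$, we suppose that this flow exists on $[0,t]$ and also lies in $\mathcal M$.

**Assumption 2.** There is a $\rho\in(0,\infty]$ such that $\|(I-P(Z))F(Z)\|\le\varepsilon$ whenever $Z\in\mathcal M$ and $\|Z-W(s)\|<\rho$ for some $s\in[0,t]$.

The source's standing assumption is the case $\rho=\infty$. We set $\Lambda=L+B/\rho$, which equals $L$ in that case.

### 4.2 Analysis

Theorems 2 and 3 carry the same numbers as in the source. The factors enter the analysis only through the following identity.

**Lemma 1 (One iteration).** *The matrix assembled in step 3 is $\widehat W=W+\lambda P(W)G$. Hence the iterates satisfy (3).*

The proof is in Appendix A.

**Theorem 2 (Convergence).** *Let $\mathcal L\ge0$ and $0<\lambda_j\le2/L$, with $\sum_j\lambda_j=\infty$ and $\sum_j\lambda_j^2<\infty$. Suppose $\sum_j\mathbb E\|\Delta_j\|\le D<\infty$. Then*

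$$\sum_{j\ge0}\lambda_j\,\mathbb E\|P_jF_j\|^2\le\mathcal L(W_0)+LB^2\sum_{j\ge0}\lambda_j^2+3BD,\tag{7}$$

*and so $\liminf_j\mathbb E\|P_jF_j\|^2=0$. If $\mathbb E\|P_j(f_j-F_j)\|^2\to0$, as it does for exact gradients, then also $\liminf_j\mathbb E\|P_jf_j\|^2=0$.*

The proof is in Appendix B.

**Theorem 3 (Error bound).** *Run GeoLoRA with exact gradients and a constant rate $\lambda>0$, and let $t=k\lambda$. Suppose that Assumption 2 holds, that $\|\Delta_j\|\le\vartheta$ for $j<k$, and that $\|W(0)-W_0\|\le\delta$. Then*

$$\|W(t)-W_k\|\le e^{\Lambda t}\big(\delta+t\varepsilon+B\lambda+t\vartheta/\lambda\big),\tag{8}$$

$$\|W_{\rm RF}(t)-W_k\|\le e^{\Lambda t}\big(2\delta+2t\varepsilon+B\lambda+t\vartheta/\lambda\big).\tag{9}$$

The proof is in Appendix C. In the source's setting, $\delta=0$ and $\rho=\infty$, and we obtain its two bounds with

$$c_1=c_3=te^{Lt},\qquad c_2=Be^{Lt},\qquad c_4=2te^{Lt}.$$

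These constants do not involve the dimension, the ranks or the singular values, and there is no restriction on $\lambda$. The same proof accommodates noise.

**Proposition 4 (Mini-batches).** *In Theorem 3, use stochastic gradients with $\mathbb E\|f(Z,\xi)-F(Z)\|^2\le\sigma^2$ for all $Z$. Then (8) and (9) hold in expectation after adding $\sigma\sqrt{t\lambda}$ inside the parentheses.*

## 5 Comparison of proofs

**Error bound.** The source splits the local error into three parts and subdivides two of them into six terms, which it estimates by Taylor expansion. It then invokes Lady Windermere's fan. For the second bound it uses, without proof, an estimate of $W-W_{\rm RF}$.

The shortest route we know from earlier work is to combine Lemma 1 with the projected Euler analysis. That route still needs a second-order estimate for one step, an accumulation argument, and a comparison of the two flows. In Appendix C, the discrete trajectory and the Riemannian flow are two instances of a single estimate. The term $B\lambda$ is just the length of one unfinished step.

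| Proof | Estimates in augmented bases | Local error estimate | Accumulation of local errors |
|---|---|---|---|
| Source, Appendix G | yes | yes | yes |
| Ceruti et al. (2023) | yes | yes, via the BUG integrator | yes |
| Lemma 1 with projected Euler analysis | no | yes | yes |
| Appendix C | no | no | no |

**Convergence.** The gain here is smaller, since we keep the usual telescoping sum. The source treats the gradient step with a cited smoothness lemma and the truncation with a separate argument. We treat the whole iteration at once. This also avoids the step in which the source uses the sampled gradient as the derivative of the mean loss.

## 6 Conclusion

An iteration of GeoLoRA is a projected gradient step followed by a truncation. Summing these steps gives the error bounds, and summing the resulting changes in the loss gives convergence. Neither argument differentiates the tangent projection or uses its continuity, which explains why small singular values and changes of rank have no effect on the constants.

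## References

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68, 1999.

L. Bottou, F. E. Curtis, and J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 60(2):223–311, 2018.

G. Ceruti, J. Kusch, and C. Lubich. A rank-adaptive robust integrator for dynamical low-rank approximation. *BIT Numerical Mathematics*, 2022. arXiv:2104.05247.

G. Ceruti, J. Kusch, and C. Lubich. A parallel rank-adaptive integrator for dynamical low-rank approximation. arXiv:2304.05660, 2023.

C. D. Hauck, J. Kusch, and S. Schotthöfer. High-order robust basis-update & Galerkin integrators for dynamical low-rank approximation. arXiv:2608.27749, 2026.

A. Hnatiuk, J. Kusch, L. Kusch, N. R. Gauger, and A. Walther. Stochastic dynamical low-rank approximation in the context of machine learning. *Journal of Optimization Theory and Applications*, 208, article 63, published online 2025.

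E. J. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.

H. Karcher. An error estimate for Euler's method using a Gronwall type argument. Note, University of Bonn, n.d.

E. Kieri, C. Lubich, and H. Walach. Discretized dynamical low-rank approximation in the presence of small singular values. *SIAM Journal on Numerical Analysis*, 54(2):1020–1038, 2016.

E. Kieri and B. Vandereycken. Projection methods for dynamical low-rank approximation of high-dimensional problems. *Computational Methods in Applied Mathematics*, 19(1):73–92, 2019.

O. Koch and C. Lubich. Dynamical low-rank approximation. *SIAM Journal on Matrix Analysis and Applications*, 29(2):434–454, 2007.

H. J. Kushner and D. S. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

F. Nobile and S. Riffaud. High-order BUG dynamical low-rank integrators based on explicit Runge–Kutta methods. arXiv:2502.07040, 2025.

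A. Rodgers, A. Dektor, and D. Venturi. Adaptive integration of nonlinear evolution equations on tensor manifolds. arXiv:2008.00155, 2020.

S. Schotthöfer, E. Zangrando, G. Ceruti, F. Tudisco, and J. Kusch. GeoLoRA: Geometric integration for parameter efficient fine-tuning. arXiv:2410.18720, 2024.

Z. Xu, L. Wang, J. Chen, J. Zhao, and J. Yang. Stabilizing the dynamic low-rank training. arXiv:2609.32615, 2026.

S. Zhang and J. Hu. Robust high-order projector-splitting integrators. arXiv:2608.17157, 2026.

## A One iteration

*Proof of Lemma 1.* Let $A=W+\lambda G$. The three matrices in (5) are $U^\top AV$, $AV$ and $A^\top U$. So $\widehat S$ has first block column $\widehat U^\top AV$ and first block row $U^\top A\widehat V$. By the choice of the augmented bases,

$$\widehat WV=\widehat U\widehat U^\top AV=AV,\qquad U^\top\widehat W=U^\top A\widehat V\widehat V^\top=U^\top A.$$

By (1), $P(W)X$ depends on $X$ only through $XV$ and $U^\top X$. Hence $P(W)\widehat W=P(W)A$. The zero block in (6) gives $P(W)\widehat W=\widehat W$, and (1) gives $P(W)A=W+\lambda P(W)G$. ∎

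## B Convergence

*Proof of Theorem 2.* By (3) and the mean value theorem, there is a $Z$ with $\|Z-W_j\|\le B\lambda_j+\|\Delta_j\|$ such that

$$
\begin{aligned}
\mathcal L(W_j)-\mathcal L(W_{j+1})
&=\langle F(Z),\lambda_jP_jf_j+\Delta_j\rangle\\
&\ge\lambda_j\langle F_j,P_jf_j\rangle-L\big(B\lambda_j+\|\Delta_j\|\big)B\lambda_j-B\|\Delta_j\|\\
&\ge\lambda_j\langle F_j,P_jf_j\rangle-LB^2\lambda_j^2-3B\|\Delta_j\|.
\end{aligned}
$$

The last line uses $L\lambda_j\le2$. All terms are integrable because $\mathcal L$ is $B$-Lipschitz.

Since $\xi_j$ is independent of $W_j$ and $P_j$ is an orthogonal projection, $\mathbb E\langle F_j,P_jf_j\rangle=\mathbb E\|P_jF_j\|^2$. Taking expectations, summing over $j$ and using $\mathcal L\ge0$ gives (7). As $\sum_j\lambda_j=\infty$, the lower limit is zero.

The last assertion follows from $\mathbb E\|P_jf_j\|^2=\mathbb E\|P_jF_j\|^2+\mathbb E\|P_j(f_j-F_j)\|^2$. ∎

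## C Robust error bound

We use Gronwall's inequality in the following form. If $u\ge0$ is bounded and measurable and $u(s)\le b+\Lambda\int_0^su$ on $[0,t]$, then $u(s)\le be^{\Lambda s}$. Indeed, the right-hand side $v$ of the hypothesis satisfies $v'\le\Lambda v$ almost everywhere.

*Proof of Theorem 3.* Let $Z\in\mathcal M$ and $s\in[0,t]$. The normal component of $F(Z)$ has norm at most $\varepsilon$ if $\|Z-W(s)\|<\rho$. Otherwise its norm is at most $B\le(B/\rho)\|Z-W(s)\|$. As $F$ is $L$-Lipschitz, in both cases

$$\|P(Z)F(Z)-F(W(s))\|\le\varepsilon+\Lambda\|Z-W(s)\|.\tag{10}$$

Consider a bounded measurable path $Y:[0,t]\to\mathcal M$ whose residual

$$R(s)=Y(s)-W_0-\int_0^sP(Y)F(Y)\,d\tau$$

has norm at most $a$ throughout. Subtract $W(s)=W(0)+\int_0^sF(W)\,d\tau$ and apply (10). This shows that $u=\|Y-W\|$ satisfies $u(s)\le\delta+a+t\varepsilon+\Lambda\int_0^su$. Therefore

$$\|Y(s)-W(s)\|\le e^{\Lambda t}(\delta+a+t\varepsilon),\qquad 0\le s\le t.\tag{11}$$

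First take $Y(s)=W_j$ for $j\lambda\le s<(j+1)\lambda$. Summing (3) gives

$$R(s)=\sum_{i<j}\Delta_i-(s-j\lambda)P_jF_j.\tag{12}$$

We may thus take $a=t\vartheta/\lambda+B\lambda$, and (11) is (8).

Next take $Y=W_{\rm RF}$, for which $a=0$. Adding the resulting bound to (8) gives (9). ∎

*Proof of Proposition 4.* The residual (12) acquires the term $\lambda\sum_{i<j}P_i(f_i-F_i)$. Its summands are martingale differences, hence orthogonal in mean square. Its expected norm is therefore at most $\lambda\sigma\sqrt k=\sigma\sqrt{t\lambda}$. Repeat the argument with $u=\mathbb E\|Y-W\|$ and with $a$ a bound for $\mathbb E\|R(s)\|$. ∎

**Remark (Small errors).** Suppose that, in Theorem 3, the right-hand side of (8) is below $\rho$. By (11), both paths then stay in the neighborhood of Assumption 2. Applying the theorem again, with $\mathcal M$ the union of these paths and $\rho=\infty$, replaces $\Lambda$ by $L$.

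**Remark (Flows driven by the batches).** One may also read the source as using the field $f(\cdot,\xi_j)$ in the flows (2) during the $j$th step. If these fields satisfy the Lipschitz bound and Assumption 2, as the source assumes, then (10)–(12) hold unchanged for every realization. So do (8) and (9), with no noise term.
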